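# Adaptive Estimation and Safe Control at a Fixed Sampling Time: An Exact Criterion for Matched Lipschitz Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sampling times at which estimation can remove the conservatism caused by a time-varying, state-dependent uncertainty. The nominal system is linear and controllable, and the uncertainty is matched, with its Jacobian in a known compact convex set. The state is measured exactly once per period, and the input is unconstrained and may switch between measurements. For slowly varying uncertainties, a rank test on the *linear* members of the class decides between two cases. If the test holds, the best ultimate error is of the order of the uncertainty's rate of change in time. Otherwise it is of the order of the prior amplitude bound. Single-input systems of odd order pass the test for every sampling time and every Lipschitz constant, and no other systems in this class do. The results are applied to convex safe sets with sufficient initial clearance, and illustrated on integrator chains and adaptive cruise control.

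## I. INTRODUCTION

Control barrier functions (CBFs) express safety as a constraint on the input, usually enforced by a quadratic program (QP) [1]. When the model is uncertain, the constraint needs a margin. Margins computed from worst-case bounds [2] can keep the state far from operating points that are in fact safe.

Zhao, Mao, Tao, Hovakimyan and Wang [3] reduce the margin by estimating the current value of the uncertainty every $T$ seconds. Their error bound $\gamma(T)$ tends to zero with $T$. At a fixed $T$, however, it is positive even for a time-invariant uncertainty. It is no better than the prior bound once $l_dT\ge 1/(2\sqrt n)$, where $l_d$ is the Lipschitz constant and $n$ is the state dimension. Later work covers other observers, higher relative degree and sampled inputs [4]–[6]. For linearly parameterized uncertainties, conservatism vanishes under persistent excitation [7], using integrals of the state between updates.

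Some limits of slow sampling are also known. Scalar systems with an unknown drift of linear growth cannot all be stabilized through a zero-order hold when the product of growth rate and sampling time is large [8]. Pathological sampling of linear systems is classical [9], and aliasing in the identification of autonomous nonlinear systems is studied in [10].

We ask whether $T$ needs to be small at all. *If the sensor delivers the state only every $T$ seconds, for which $T$ can some controller still estimate the uncertainty and remove the margin?* We give a necessary and sufficient condition for controllable linear nominal dynamics with matched uncertainty. The system may be underactuated, and the uncertainty may depend nonlinearly on the whole state. The main difficulty is that fast motions of such a system cause peaking, which amplifies the unknown term. We show that these motions can be calibrated to any accuracy with $4(n-m)$ samples, where $m$ is the number of inputs. Another $m+4$ samples then halve the error bound.

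The construction borrows intersample inputs from [11], the generation of new directions by large pulses from [12], smoothing by dither from [13], and periodic probing from [14]. The lower bounds use the standard device of a disturbance hidden from the samples; see, e.g., [15].

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the supremum norm of a function. $\operatorname{Im}B$ is the range of $B$.

## II. PRELIMINARIES

We study the system
$$\dot x=A_0x+B\big(u+d(t,x)\big),\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the known pair $(A_0,B)$ is controllable, and $B$ has rank $m$. Let $\mathcal D\subset\mathbb R^{m\times n}$ be a known nonempty compact convex set, and put $l_d\triangleq\max_{\Delta\in\mathcal D}\|\Delta\|$.

**Assumption 1.** For each $t\geq0$, the map $d(t,\cdot)$ is Lipschitz on $\mathbb R^n$, with Jacobian in $\mathcal D$ almost everywhere. For known $l_t\ge0$ and $b_d>0$,
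$$\|d(t,x)-d(\tau,x)\|\le l_t|t-\tau|,\qquad \|d(t,0)\|\le b_d .$$
Such a $d$ is called *admissible*.

*Remark 1.* When $\mathcal D$ is the ball $\{\|\Delta\|\le l_d\}$, this is the global version of the assumption in [3]. Other sets encode structure, such as independence of some coordinates.

### A. Controllers and the Least Margin

**Definition 1.** A *controller* is a deterministic rule that, at each time $iT$, uses $x(0),x(T),\dots,x(iT)$ to select a piecewise-constant input $u$ and a constant estimate $\hat d$ on $[iT,(i+1)T)$. The *least margin* is
$$\mu\triangleq\inf_{\text{controllers}}\ \sup_{d\text{ admissible}}\ \limsup_{t\to\infty}\|x(t)\| .$$

Thus $\mu$ is the radius that must ultimately be reserved around the operating point. With access to the current values of $x$ and $d$, this radius would be zero.

### B. Resonant Sampling Times

**Definition 2.** The sampling time $T$ is *nonresonant* if
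$$\Gamma(\Delta)\triangleq\int_0^Te^{(A_0+B\Delta)t}\,dt\;B \tag{2}$$
has rank $m$ for every $\Delta\in\mathcal D$. Otherwise it is *resonant*.

*Remark 2.* Nonresonance says that, for a known linear uncertainty $\Delta x$, an added constant cannot be hidden from the samples. We will show that this suffices for unknown nonlinear uncertainties too.

## III. ESTIMATION AND SAFE CONTROL AT A FIXED SAMPLING TIME

We first build an estimation scheme whose error bounds are fixed in advance. We then use it to find the order of $\mu$ and to enforce safety.

### A. Calibration and Estimation of the Uncertainty

By rescaling time and changing input coordinates, we assume in this subsection and the Appendix that $T=1$ and $B^\top B=I$. This preserves resonance and changes $b_d,l_t$ by fixed factors. Put $L\triangleq\max\{1,\max_{\mathcal D}\|A_0+B\Delta\|\}$.

Let $\mathcal F$ consist of the maps $F(z)=A_0z+BD(z)$, where $D$ is Lipschitz with Jacobian in $\mathcal D$ almost everywhere and $\|D(0)\|\le1$. Each such $F$ is $L$-Lipschitz and satisfies $\|F(z)\|\le1+L\|z\|$. Consider the scaled system
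$$\dot z=F(z)+Bv+w(t),\qquad F\in\mathcal F,\quad\|w\|_\infty\le1, \tag{3}$$
where $F$ and the measurable signal $w$ are unknown, and $z$ is observed at integer times.

**Definition 3.** Let $S\ge1$ and $0<\varepsilon\le1$. For a given $F$, an *$(S,\varepsilon)$-translator* for a subspace $V$ assigns to each $b\in V$ with $\|b\|\le S$ a piecewise-constant open-loop input of duration at most $\varepsilon$. For every $w$ and every initial state $z$ with $\|z\|\le S$, this input must bring (3) to within $\varepsilon$ of $z+b$.

A rule or translator is *uniform* if the amplitude and number of switches of its inputs are bounded independently of $F$, $w$, $b$ and the initial state, within their stated ranges.

**Lemma 1.** *For every $Z>0$ there is $Z'$ with the following property. For all $S,\varepsilon$, there is a uniform rule that runs (3) for $4(n-m)$ sampling intervals from any $\|z(0)\|\le Z$, ends with $\|z\|\le Z'$, and returns a uniform $(S,\varepsilon)$-translator for $\mathbb R^n$.*

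*Proof.* See Appendix A.

*Remark 3.* It is essential that $Z'$ does not depend on $S$ or $\varepsilon$. We can therefore choose $S>Z'$, so that the translator can undo the displacement left by its own calibration.

Translators let us imitate the following ideal experiment. For a bounded measurable path $p:[0,1]\to\mathbb R^n$, define
$$E(p)\triangleq\xi(1),\qquad \dot\xi=F(\xi+p(t)),\quad\xi(0)=0. \tag{4}$$
Gronwall's inequality gives
$$\|\xi\|_\infty\le e^L(1+L\|p\|_\infty),\qquad \|E(p)-E(\tilde p)\|\le Le^L\|p-\tilde p\|_\infty. \tag{5}$$
An *$N$-step path* is constant on each of the $N$ equal cells of $[0,1]$.

**Lemma 2.** *Suppose the sampling time is nonresonant. There are $N$, $P$, $\kappa\in(0,1]$ and a rule that does the following for every $F\in\mathcal F$. It successively selects $m+4$ $N$-step paths bounded by $P$, receives for each path $p$ an arbitrary vector within $\kappa$ of $E(p)$, and returns $\hat c$ with $\|\hat c-D(0)\|\le1/4$.*

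*Proof.* See Appendix B.

We now return to (1). Divide time into epochs $[t_k,t_{k+1})$, where
$$t_k=kM,\qquad M\triangleq 4(n-m)+m+4.$$
Epoch $k$ has a scale $\rho_k>0$ and a center $r_k$, with $A_0r_k+B\bar u_k=0$ for some $\bar u_k$.

**Lemma 3.** *There are $K,s>0$, depending only on $A_0,B,\mathcal D$, such that the following holds. Suppose $r_0=0$, $\rho_0\ge\max\{b_d,\|x_0\|\}$ and, for all $k$,*
$$\rho_{k+1}\ge\rho_k/2,\qquad l_t\le s\rho_k,\qquad\|r_{k+1}-r_k\|\le s\rho_k. \tag{6}$$
*If the sampling time is resonant, suppose also that $r_k=0$ and $\rho_k\ge b_d$ for all $k$. Then some controller ensures, for every admissible $d$ and throughout epoch $k$,*
$$\|x-r_k\|+\|\hat d-d(t,x)\|+\|u-\bar u_k+\hat d\|\le K\rho_k. \tag{7}$$

*Proof.* We first design one epoch for (3). In the nonresonant case, take $N,P,\kappa$ and the paths from Lemma 2. In the resonant case, take $N=P=\kappa=1$ and let all $m+4$ paths be zero. By (5),
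$$Z_0\triangleq P+e^L(1+LP)$$
bounds $\|\xi+p\|$ in every experiment. Put $Z=2Z_0+4$, obtain $Z'$ from Lemma 1, and set
$$S=Z'+2Z_0+1,\qquad \kappa_0=\frac{\kappa}{2e^{L}},\qquad\varepsilon=\frac{\kappa_0}{N(2+LZ_0)}.$$

Suppose $\|z(0)\|\le Z$ and $\|w\|_\infty\le\kappa_0$. Run Lemma 1, and then use one interval $[i,i+1]$ for each path $p$. At the start of its first cell, translate by $p(0)-z(i)$. At the start of each later cell, translate by the jump of $p$. At all other times, apply $v=0$.

Compare $z$ with $\xi+p$. Each translation contributes an error of at most $\varepsilon(2+LZ_0)$, including the motion of $\xi$ during the translation. The rest of the cell adds at most $\kappa_0/N$ and multiplies the error by at most $e^{L/N}$. At the end of every cell, the error is therefore at most
$$e^L\big(N\varepsilon(2+LZ_0)+\kappa_0\big)=\kappa.$$
Inductively, all translations and their initial states have norm at most $S$, as required.

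Hence $z(i+1)$ minus the last value of $p$ is within $\kappa$ of $E(p)$, and $\|z(M)\|\le Z_0+1=Z/2-1$. Uniformity and Gronwall's inequality bound $\|v\|$ and $\|z\|$ on the whole epoch by a constant $K_0$.

Now let $s=\min\{\kappa_0/M,\,1/(8M),\,1/(8+8l_d)\}$ and $\hat d_0=0$. We prove by induction that
$$\|x(t_k)-r_k\|\le Z\rho_k,\qquad\|d(t_k,r_k)-\hat d_k\|\le\rho_k. \tag{8}$$
Both inequalities hold for $k=0$. During epoch $k$, use the rule above with
$$z=\frac{x-r_k}{\rho_k},\qquad u=\bar u_k-\hat d_k+\rho_kv,\qquad\hat d=\hat d_k.$$
Then $z$ satisfies (3) with
$$D(z)=\frac{d(t_k,r_k+\rho_kz)-\hat d_k}{\rho_k},\qquad w=B\,\frac{d(t,x)-d(t_k,x)}{\rho_k}.$$
By (8), $F\in\mathcal F$, and by (6), $\|w\|\le Ms\le\kappa_0$. Consequently,
$$\|x(t_{k+1})-r_{k+1}\|\le(Z/2-1+s)\rho_k\le Z\rho_{k+1}.$$

In the nonresonant case, set $\hat d_{k+1}=\hat d_k+\rho_k\hat c$. Then
$$\|d(t_{k+1},r_{k+1})-\hat d_{k+1}\|\le\rho_k/4+Ml_t+l_ds\rho_k\le\rho_k/2\le\rho_{k+1}.$$
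In the resonant case, keep $\hat d_{k+1}=0$ and use $b_d\le\rho_{k+1}$. This proves (8).

Finally, $\|\hat d_k-d(t,x)\|\le(2+l_dK_0)\rho_k$ during the epoch. Thus (7) holds with $K=2+(2+l_d)K_0$. ∎

### B. The Least Margin

We return to arbitrary $T>0$ and state the main result.

**Theorem 1.** *Consider (1) under Assumption 1. There are $c,C>0$, depending only on $A_0,B,\mathcal D,T$, such that:*

1. *If $T$ is nonresonant, some controller ensures, for every admissible $d$ and all $t\ge0$,*
$$\|x\|+\|\hat d-d(t,x)\|+\|u+\hat d\|\le C\Big[(b_d+\|x_0\|)\,2^{-t/(MT)}+l_t\Big]. \tag{9}$$
*If also $l_tT\le b_d$, then $c\,l_t\le\mu\le C\,l_t$.*

2. *If $T$ is resonant, then $c\,b_d\le\mu\le C(b_d+l_t)$. Moreover, for every controller, some admissible time-invariant affine $d$ gives*
$$\limsup_{t\to\infty}\|\hat d-d(t,x)\|\ge b_d.$$

*In particular, for $l_t=0$, the least margin is zero if and only if $T$ is nonresonant.*

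*Proof.* For the upper bounds, normalize and apply Lemma 3 with $r_k=0$. In case 1, take
$$\rho_k=\max\{2^{-k}(b_d+\|x_0\|),\ l_t/s\}.$$
In case 2, also include $b_d$ in this maximum.

For the lower bounds, let $A=A_0+B\Delta$ with $\Delta\in\mathcal D$. Suppose $\psi:\mathbb R\to\mathbb R^m$ is nonzero, Lipschitz and $T$-periodic, with
$$\int_0^Te^{A(T-t)}B\psi(t)\,dt=0. \tag{10}$$
The solution of $\dot\chi=A\chi+B\psi$, $\chi(0)=0$, is then $T$-periodic and vanishes at all sampling instants. It is not identically zero, because $B$ is injective.

Consider the uncertainties $d_\pm=\Delta x\pm\alpha\psi(t)$. By induction over the sampling intervals, any controller sees the same samples and produces the same inputs and estimates for both. Thus $x_+-x_-=2\alpha\chi$, and one of the trajectories satisfies $\limsup\|x\|\ge\alpha\|\chi\|_\infty$.

Condition (10) consists of $n$ linear equations, so it always has a nonzero trigonometric polynomial solution $\psi$. If $l_tT\le b_d$, both uncertainties are admissible for
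$$\alpha=\frac{l_t}{\|\dot\psi\|_\infty+\|\psi\|_\infty/T}.$$
This gives $\mu\ge c\,l_t$.

If $T$ is resonant, choose $\Delta$ with $\ker\Gamma(\Delta)\neq\{0\}$, let $\psi$ be a constant unit vector in this kernel, and take $\alpha=b_d$. This gives $\mu\ge c\,b_d$. At every sampling instant, the two uncertainty values are $2b_d$ apart while the estimates agree, which proves the estimation lower bound. ∎

*Remark 4.* The theorem describes what the measurements permit, and is not a practical replacement for the QP in [3]. The constant $C$ and the number of switches per interval are finite but can be very large. For $x_0=0$, (7) gives $\|x\|+\|u\|=O(b_d+l_t)$. State and input constraints with the origin in their interiors are therefore respected when $b_d+l_t$ is sufficiently small.

The rank condition has a particularly simple form for one input.

**Theorem 2.**

1. *For $m=1$, $T$ is resonant if and only if $A_0+B\Delta$ has $n$ distinct eigenvalues in $\frac{2\pi\mathrm i}{T}(\mathbb Z\setminus\{0\})$ for some $\Delta\in\mathcal D$.*
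2. *If $m=1$ and $n$ is odd, every $T$ is nonresonant for every $\mathcal D$.*
3. *In all other cases, each $T$ is resonant for $\mathcal D=\{\|\Delta\|\le l_d\}$ once $l_d$ is large enough.*

*Proof.* Write $\Gamma(\Delta)=\varphi(A)B$, where $A=A_0+B\Delta$ and $\varphi(\lambda)=(e^{\lambda T}-1)/\lambda$. The zeros of this entire function are the points $2\pi\mathrm ik/T$ with $k\ne0$, and they are simple.

Let $m=1$. Since $B,AB,\dots,A^{n-1}B$ form a basis, $\varphi(A)B=0$ is equivalent to $\varphi(A)=0$. For the same reason, the minimal and characteristic polynomials of $A$ coincide. This proves 1. A real matrix of odd order has a real eigenvalue, which proves 2.

For 3, use the Brunovský form [16]. After a feedback, $\mathbb R^n$ is a direct sum of $m$ nonzero invariant subspaces, each generated by a vector in $\operatorname{Im}B$. Either one of them, or the sum of two, has even dimension. Call this subspace $V$. The restriction to $V$, with inputs in $V\cap\operatorname{Im}B$, is controllable.

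By Heymann's lemma [17], a further feedback makes this restriction controllable from a single vector $b\in V\cap\operatorname{Im}B$. Place its poles, through $b$, at distinct conjugate pairs of zeros of $\varphi$, and extend these feedbacks linearly to $\mathbb R^n$. The resulting gain $\Delta$ satisfies $\varphi(A_0+B\Delta)b=0$. Hence $T$ is resonant whenever $l_d\ge\|\Delta\|$. ∎

### C. Safe Approach to the Boundary

Let $\mathcal C=\{x:h(x)\ge0\}$ be the safe set. No condition is placed on the relative degree of $h$.

**Corollary 1.** *Let $T$ be nonresonant and $x_0=0$. Suppose $\mathcal C$ is convex and contains the closed ball of radius $\varrho$ about the origin. Let $x^*\in\mathcal C$, possibly on its boundary, satisfy $A_0x^*\in\operatorname{Im}B$. There is $C$, depending only on $A_0,B,\mathcal D,T$, such that if $\varrho\ge C(b_d+l_t)$, some controller ensures, for every admissible $d$,*
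$$x(t)\in\mathcal C\quad\text{for all }t\ge0,\qquad\limsup_{t\to\infty}\|x(t)-x^*\|\le C\Big(1+\frac{\|x^*\|}{\varrho}\Big)l_t.$$

*Proof.* Normalize and put $\rho_0=\varrho/K$. For $C$ large enough, $\rho_0\ge\max\{b_d,l_t/s\}$. Choose $\lambda\in[1/2,1)$ with $(1-\lambda)\|x^*\|\le s\rho_0$, and set
$$\rho_k=\max\{\lambda^k\rho_0,\ l_t/s\},\qquad r_k=(1-\rho_k/\rho_0)x^*.$$
These sequences satisfy (6). By convexity, $\mathcal C$ contains the ball about $r_k$ of radius $\varrho\rho_k/\rho_0=K\rho_k$. Lemma 3 therefore gives safety, together with $\|x-x^*\|\le K\rho_k(1+\|x^*\|/\varrho)$. ∎

## IV. EXAMPLES

### A. Integrator Chains

Consider $y^{(n)}=u+d(t,x)$ with $x=(y,\dots,y^{(n-1)})$ and $\mathcal D=\{\|\Delta\|\le l_d\}$. Put $\omega=2\pi/T$. The entries of $-\Delta$ are the nonleading coefficients of the characteristic polynomial of $A_0+B\Delta$.

For even $n$, Theorem 2 shows that the resonant polynomials are $\prod_{j=1}^{n/2}(\lambda^2+k_j^2\omega^2)$, with distinct positive integers $k_j$. All their coefficients are minimized by $k_j=j$. This gives the exact thresholds below.

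| Order $n$ | $T$ is nonresonant exactly when |
|---|---|
| odd | always |
| 2 | $l_d<\omega^2$ |
| 4 | $l_d<\omega^2\sqrt{25+16\omega^4}$ |
| 6 | $l_d<\omega^2\sqrt{196+2401\omega^4+1296\omega^8}$ |

Nonresonance does not require the absence of $T$-periodic orbits, which is what period bounds such as Yorke's [18] provide. For $n=3$ and $d=-\omega^2\dot y$, every unforced trajectory is $T$-periodic, and the sampling is pathological in the sense of [9]. The bound (9) nevertheless holds for every class containing this uncertainty.

### B. Adaptive Cruise Control

Take the cruise control model of [3] with a constant lead speed, equal initial speeds and no input limit. Let $x_1$ be the change in the gap, and $x_2$ the following speed minus the lead speed. With $u$ measured as an acceleration,
$$\dot x_1=-x_2,\qquad\dot x_2=u+d(t,x).$$
Suppose $|\partial d/\partial x_1|\le l_1$ and $|\partial d/\partial x_2|\le l_2$ globally. The characteristic polynomial is $\lambda^2-\Delta_2\lambda+\Delta_1$, so $T$ is nonresonant exactly when $l_1T^2<4\pi^2$.

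The drag in [3] does not depend on the gap. After a Lipschitz extension outside the operating range of speeds, it has $l_1=0$, so every $T$ is nonresonant. The headway constraint defines a half-plane. Given enough initial clearance, Corollary 1 brings the car safely to within $O(l_t)$ of the minimum headway.

## V. CONCLUSIONS

For controllable linear systems with matched Lipschitz uncertainty, the rank of (2) decides whether estimation can remove the dependence of the ultimate margin on the prior amplitude bound. With exact samples and unconstrained intersample inputs, nonlinear uncertainties create no obstruction beyond those created by affine ones. The best constants, the effect of tight input limits, and unmatched uncertainties are not treated here.

## APPENDIX

### A. Proof of Lemma 1

We construct subspaces $V\supseteq\operatorname{Im}B$, adding one dimension at a time, for which the statement holds with $4(\dim V-m)$ intervals.

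For $V=\operatorname{Im}B$, no calibration is needed and $Z'=Z$. To translate by $b$, apply $v=B^\top b/\tau$ for a time $\tau\le1$. During this pulse, $\|z\|\le e^L(2S+2)$. The error is thus at most $\tau(2+Le^L(2S+2))$, and a small $\tau$ suffices.

Suppose the statement holds for $V\ne\mathbb R^n$, with final bound $Z_1$. Let $\Pi$ be the orthogonal projection onto $V$. By controllability, $V$ is not $A_0$-invariant. Choose $a\in V$ such that $\nu=(I-\Pi)A_0a$ is a unit vector. We prove the statement for $V\oplus\mathbb R\nu$.

For $H\ge1$, define the unknown vectors $g_\pm=F(\pm Ha)/H$. Since $\operatorname{Im}B\subseteq V$,
$$g_\pm=\pm\nu+\Pi g_\pm,\qquad g_++g_-\in V,\qquad\|g_\pm\|\le c_0\triangleq1+L\|a\|. \tag{11}$$

*Step 1: Two maneuvers.* Put $\eta=\varepsilon/4$. Using the induction hypothesis, obtain an $(S',\eta/4)$-translator for $V$. The range $S'$ is fixed in Step 3 and does not affect $Z_1$.

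Let $\mathsf M_\pm(\sigma)$ be the following maneuver: translate by $\pm Ha$, apply $v=0$ for time $\sigma/H$, and translate by $\mp Ha$. Suppose $0\le\sigma\le W\le H$, and the maneuver starts from a state of norm at most $Y$.

During the middle phase, write $z=\pm Ha+\zeta$. Then
$$\|\dot\zeta-Hg_\pm\|\le L\|\zeta\|+1,$$
so $\|\zeta\|\le Y_1\triangleq e^L(Y+2+c_0W)$. If
$$H\ge2W(LY_1+1)/\eta,\qquad S'\ge H\|a\|+Y_1, \tag{12}$$
the maneuver lasts at most $\eta$ and displaces the state by $\sigma g_\pm$, with error at most $\eta$.

*Step 2: Calibration.* To *idle* means to apply $v=0$. Idling for at most one interval takes a state of norm $r$ to one of norm at most $e^L(r+2)$. Starting from $\|z\|\le Z_1$, use four intervals as follows. Here $O(1)$ denotes a vector bounded in terms of $Z_1$ and $L$ only.

1. Idle, and finish the interval with $\mathsf M_+(W)$ followed by $\mathsf M_-(W)$. The sample is $y_1=W(g_++g_-)+O(1)$.
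2. Translate by $-\Pi y_1$, and then idle. Since $g_++g_-\in V$, the state is again $O(1)$.
3. Idle, and finish the interval with $\mathsf M_+(W)$. The sample is $y_2=Wg_++O(1)$.
4. Apply $\mathsf M_-(W)$, translate by $-\Pi y_1$, and then idle. Since $\Pi y_1=W(g_++g_-)+O(1)$, the final state is $O(1)$.

Let $C_1\ge1$ bound all these remainders, including those just before and after each maneuver. It depends only on $Z_1$ and $L$. Hence $Z'=C_1$ is independent of $S$ and $\varepsilon$. The computable vectors
$$\hat g_+=\Pi y_2/W,\qquad \hat g_-=\Pi(y_1-y_2)/W$$
satisfy $\|\hat g_\pm-\Pi g_\pm\|\le2C_1/W$.

*Step 3: The new translator.* A vector in $V\oplus\mathbb R\nu$ of norm at most $S$ has the form $b\pm\sigma\nu$, with $b\in V$, $\|b\|\le S$ and $0\le\sigma\le S$. To translate by it, apply $\mathsf M_\pm(\sigma)$ and then translate by $b-\sigma\hat g_\pm\in V$. This takes time at most $2\eta$. By (11), the error is at most $2\eta+2C_1S/W$.

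Choose the constants in the following order.

- Take $W=4C_1S/\varepsilon$. Then $W\ge S$, and the error is at most $\varepsilon$.
- Take $Y=S+C_1+c_0W$, which bounds every state at which a maneuver starts.
- Choose $H$ to satisfy the first inequality in (12).
- Choose $S'$ to satisfy the second, and to exceed the norms of the other translations in Steps 2 and 3 and of their initial states. These norms are bounded in terms of $S,C_1,c_0,W$.

All choices are independent of $F$ and $w$. Each new input consists of a bounded number of old translations and idle phases, so uniformity is preserved. ∎

### B. Proof of Lemma 2

By compactness and nonresonance, the smallest singular value of $\Gamma(\Delta)$ has a positive minimum $\sigma_0\le e^L$ on $\mathcal D$. Put
$$\epsilon=\frac{\sigma_0}{96\sqrt m\,e^L}.$$

*Step 1: An average of $F$ is nearly affine.* Let $G(z)$ be the mean of $F$ over the cube $z+[-R,R]^n$. Its Jacobian $G'(z)$ is the mean of the Jacobian of $F$ over that cube. By convexity,
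$$\bar A\triangleq G'(0)=A_0+B\bar\Delta\quad\text{for some }\bar\Delta\in\mathcal D.$$
The symmetric difference of the cubes centered at $0$ and $z$ has relative volume at most $\sqrt n\|z\|/R$. Therefore $\|G'(z)-\bar A\|\le L\sqrt n\|z\|/R$.

Choose $R$ large, and let $q_1,\dots,q_J$ be the centers of a sufficiently fine partition of $[-R,R]^n$ into equal subcubes. The average $\bar F(z)=J^{-1}\sum_jF(z+q_j)$ differs from $G(z)$ by at most $L$ times the diameter of a subcube. We may thus ensure
$$\|\bar F(z)-\bar F(0)-\bar Az\|\le\epsilon\qquad\text{for }\|z\|\le2e^L. \tag{13}$$
The points $q_j$ do not depend on $F$. Put $Q=\max_j\|q_j\|$. Let $q(t)$ have period $1/\ell$ and take the values $q_1,\dots,q_J$ in turn, for equal times. The integer $\ell$ is chosen in Step 3.

*Step 2: Three experiments measure $\bar F(0)-F(0)$.* First use $p=0$. Denote its trajectory by $\xi_0$ and its reading by $y_0$. Gronwall's inequality gives $\|\dot\xi_0\|\le e^L$.

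Let $\delta$ be the reciprocal of an integer, and require $\ell\delta$ to be an integer. The next two paths, $p_1$ and $p_2$, vanish before time $1-\delta$. Afterwards they equal $-y_0$ and $-y_0+q(t)$, respectively. On $[1-\delta,1]$, both trajectories satisfy
$$\|\xi-y_0\|\le\eta\triangleq e^L\big(\delta e^L+\kappa+\delta(1+LQ)\big).$$
Thus $E(p_1)$ is within $\delta L\eta$ of $\xi_0(1-\delta)+\delta F(0)$, and $E(p_2)$ is within $\delta L\eta$ of $\xi_0(1-\delta)+\delta\bar F(0)$.

From their readings $y_1,y_2$, form $\beta=(y_2-y_1)/\delta$. Choosing first $\delta$ and then $\kappa$ small gives
$$\|\beta-(\bar F(0)-F(0))\|\le2L\eta+2\kappa/\delta\le\epsilon. \tag{14}$$
In particular, $\kappa\le\epsilon/2$ and $\|\beta\|\le LQ+1$.

*Step 3: Another $m+1$ experiments probe the averaged system.* Let $c$ be zero or a coordinate vector of $\mathbb R^m$, and consider the path
$$p_c(t)=q(t)+t(Bc-\beta).$$
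The function $z=\xi+t(Bc-\beta)$ solves $\dot z=F(z+q)+Bc-\beta$ with $z(0)=0$. Compare it with
$$\zeta(t)=\int_0^te^{\bar A\tau}d\tau\;B\big(D(0)+c\big),$$
which satisfies $\|\zeta\|,\|\dot\zeta\|\le2e^L$ on $[0,1]$.

Freeze $\zeta$ on each full period of $q$, and bound the integrand below by $2LQ$ on the last incomplete period. For $0\le t\le1$, this gives
$$\Big\|\int_0^t\big[F(\zeta+q)-\bar F(\zeta)\big]d\tau\Big\|\le\frac{4Le^L+2LQ}{\ell}\le\epsilon, \tag{15}$$
where $\ell$ is chosen large enough. Since $\dot\zeta=\bar A\zeta+F(0)+Bc$, (13)–(15) show that $\zeta$ satisfies the integral equation for $z$ with error at most $3\epsilon$. Gronwall's inequality yields $\|z(1)-\zeta(1)\|\le3e^L\epsilon$.

Choose $N$ to be a multiple of $\ell J$. In the experiment, replace the linear term of $p_c$ by its value at the left end of each cell. By (5), this changes $E(p_c)$ by at most $Le^L(LQ+2)/N$, which is at most $\epsilon/2$ for large $N$. All $m+4$ paths are now $N$-step paths bounded by $P=Q+LQ+e^L+2$.

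Adding $Bc-\beta$ to the reading gives a computable vector $z_c$ with
$$\|z_c-\Gamma(\bar\Delta)(D(0)+c)\|\le4e^L\epsilon.$$

*Step 4: Inversion.* Let $\hat\Gamma$ have the columns $z_c-z_0$, as $c$ runs through the coordinate vectors. Then
$$\|\hat\Gamma-\Gamma(\bar\Delta)\|\le8\sqrt m\,e^L\epsilon<\sigma_0/2.$$
Hence $\hat\Gamma$ has rank $m$, and its pseudoinverse satisfies $\|\hat\Gamma^+\|\le2/\sigma_0$. For $\hat c=\hat\Gamma^+z_0$, we obtain
$$\|\hat c-D(0)\|\le\frac2{\sigma_0}\|z_0-\hat\Gamma D(0)\|\le\frac{24\sqrt m\,e^L\epsilon}{\sigma_0}=\frac14.\qquad∎$$
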